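# ON POLYNOMIAL-TIME ENDMEMBER IDENTIFICATION FROM HEAVILY MIXED PIXELS: A SEMI-RANDOM ANALYSIS OF CRAIG'S CRITERION IN THE NOISE-FREE CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Craig's criterion unmixes hyperspectral data by finding the minimum volume simplex that encloses the pixels. It identifies $N$ endmembers from infinitely many pixels of purity level $\rho>1/\sqrt{N-1}$, but the minimization is NP-hard in general. We give a polynomial-time method at the purity level $\rho^2=(1+\Delta)/N$, for every fixed $\Delta\in(0,1]$ and all large $N$. The data are noise-free, and the abundance vectors are independent with an unknown density that is at least $\eta$ times the uniform density at that purity level. From $\eta^{-1}(N/\varepsilon)^{O(1/\Delta)}$ pixels, semidefinite programming finds all endmembers within error $\varepsilon$, with probability $1-\varepsilon$. It also certifies that its enclosing simplex has volume within a factor $1+\varepsilon$ of the minimum. The guarantee persists when an adversary adds any number of pixels inside the endmember simplex, and the order $O(1/\Delta)$ of the relaxation is optimal. In a second model, the abundances are random permutations of vectors that have enough zeros and are sufficiently uneven. There the recovery is exact, and statistical query algorithms need complexity $N^{\Omega(1/\Delta)}$ in the worst case.

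***Index Terms*—** Hyperspectral unmixing, minimum volume enclosing simplex, purity level, semi-random model, sum of squares

## 1. INTRODUCTION

Hyperspectral unmixing recovers the signatures of $N$ materials (endmembers) from pixels that are convex combinations of them. Craig's criterion [1] estimates the endmembers by the vertices of the minimum volume enclosing simplex (MVES). Lin, Ambikapathi, Li and Chi [2] studied it in a model with an unknown abundance density, required only to give mass to every region of mixtures with Euclidean norm at most $\rho$. For $N=3$ and infinitely many pixels, they found the identifiability threshold $\rho=1/\sqrt2$. For general $N$ the threshold is $1/\sqrt{N-1}$ [3], [4], and stability under small noise is proved in [5].

These results concern the global optimum of an NP-hard problem [6]. The known efficient methods need other assumptions: pure pixels [7], suitably filled faces with the remaining pixels in general position [8], or the moments of a uniform or Dirichlet law [9], [10]. The finite-sample analyses in [11], [12] also assume uniform abundances. The maximum volume inscribed ellipsoid method [13] is convex and attains the threshold, but it first enumerates the facets of the data hull, which can be exponentially many. It has therefore remained unclear whether the model of [2], with heavy mixing and an unknown density, permits identification with polynomially many pixels and operations.

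We show that it does, for large $N$, if $N\rho^2-1$ is at least a positive constant and the density is at least an inverse polynomial multiple of the uniform one. No upper bound, smoothness or symmetry of the density is needed. As in semi-random graph models [14], an adversary may also add valid pixels, which can change the empirical moments completely. To our knowledge the result is new even for $\rho=1$.

The method starts from the inscribed ellipsoid of [13]. It certifies containment in the data hull by polynomial mixing weights, following the use of decision rules for inscribed ellipsoids in [15] and of sum-of-squares policies in [16]. There are two new ingredients. The first is an explicit certificate whose degree does not grow with $N$, although the ellipsoid nearly touches every facet. The second is a rounding step: a slightly shrunken ellipsoid can slide inside the data hull, and its admissible centers form a small approximate copy of the endmember simplex. Our statistical query lower bound adapts the moment matching idea of [17].

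Notations: $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_1$ is the $\ell_1$ norm. The vectors $\mathbf e_i$ are the unit vectors, $\mathbf 1$ is the all-one vector, $\mathbf o=\mathbf 1/N$, and $d=N-1$. The pseudo-inverse of $\mathbf A$ is $\mathbf A^\dagger$. For a polynomial $g$, $|g|_1$ is the sum of the absolute values of its coefficients. $C$ denotes a sufficiently large absolute constant.

## 2. SIGNAL MODEL AND ASSUMPTIONS

The pixels follow the noise-free model

$$\mathbf x_n=\mathbf A\mathbf s_n,\qquad \mathbf A=[\mathbf a_1,\dots,\mathbf a_N]\in\mathbb R^{M\times N},\tag{1}$$

where $N\ge3$. We assume (A1) $\mathbf s_n\ge\mathbf 0$; (A2) $\mathbf 1^T\mathbf s_n=1$; (A3) $\mathbf A$ has full column rank.

Definitions and Properties:

- Let $\mathcal T_e=\mathsf{conv}\{\mathbf e_1,\dots,\mathbf e_N\}$, $\mathcal T_a=\mathbf A\mathcal T_e$ and $\mathcal R(\rho)=\{\mathbf s\in\mathcal T_e:\|\mathbf s\|\le\rho\}$.
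- Fix $\mathbf U\in\mathbb R^{N\times d}$ with orthonormal columns orthogonal to $\mathbf 1$. The point $\mathbf A(\mathbf o+\mathbf U\mathbf x/\sqrt{Nd})$ has *regular coordinates* $\mathbf x\in\mathbb R^d$. These are used only in the analysis.
- In regular coordinates, $\mathcal T_a$ is the regular simplex $\mathcal T=\{\mathbf x:\mathbf h_i^T\mathbf x\le1\ \forall i\}$ with vertices $\mathbf t_i=-d\,\mathbf h_i$. Here $\|\mathbf h_i\|=1$, $\sum_i\mathbf h_i=\mathbf 0$ and $\sum_i\mathbf h_i\mathbf h_i^T=(N/d)\mathbf I$. Let $\kappa_N$ be the ratio of $\mathrm{vol}(\mathcal T)$ to the volume of the unit ball.
- $\Sigma_k$ is the cone of functions on a unit sphere that are sums of squares of polynomials of degree at most $k$. Note that $\Sigma_k\Sigma_{k'}\subseteq\Sigma_{k+k'}$.

**Definition 1** *(Rich Vector) For $\sigma\in(0,1]$, put $l=\lceil(36/\sigma)^2\rceil$ and $p=2l+1$. A vector $\mathbf r\in\mathcal T_e$ is $\sigma$-rich if it has at least $p$ zero entries, its $p$ largest entries sum to at least $4p/N$, and $\|\mathbf r-\mathbf o\|_1\ge\sigma$.*

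For large $N$, every mixture of at most $N/4$ materials is $1$-rich. A rich vector may also involve all but a constant number of the materials. We consider two ways of generating $L$ pixels.

(A4) *(Purity model)* The vectors $\mathbf s_1,\dots,\mathbf s_L$ are independent, with a density $f$ on $\mathcal T_e$ such that $f\ge\eta/\mathrm{vol}(\mathcal R(\rho))$ on $\mathcal R(\rho)$, where $\eta>0$.

(A5) *(Permutation model)* There are fixed $\sigma$-rich vectors $\mathbf r_n$ and independent uniformly random permutation matrices $\boldsymbol\Pi_n$ such that $\|\mathbf s_n-\boldsymbol\Pi_n\mathbf r_n\|_1\le\nu$ for $n=1,\dots,L$.

When $f$ vanishes outside $\mathcal R(\rho)$, (A4) is a quantitative form of the assumption in [2]. **In both models, an adversary may inspect these pixels, add any finite number of points of $\mathcal T_a$, and reorder the data.** The resulting data set is $\mathcal X$.

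**Definition 2** *(Certified Map) An affine map $F(\mathbf u)=\mathbf c+\mathbf B\mathbf u$ is $k$-certified if there are $\lambda_n\in\Sigma_k$, one for each pixel of $\mathcal X$, such that*

$$\sum_n\lambda_n(\mathbf u)=1,\qquad\sum_n\lambda_n(\mathbf u)\,\mathbf x_n=F(\mathbf u)\qquad\text{for all unit }\mathbf u\in\mathbb R^d.\tag{2}$$

The image of the unit ball under such a map is an ellipsoid $\mathcal E(F)\subseteq\mathsf{conv}(\mathcal X)$. The $k$-certified maps form a convex set that contains the constant maps into $\mathsf{conv}(\mathcal X)$. Certification is preserved by adding pixels, by affine changes of coordinates, and by orthogonal changes of $\mathbf u$. By polar decomposition, we may thus take $\mathbf B\succeq0$ in any system of $d$ coordinates.

**Property 1** *In regular coordinates:*

*(P1) If $\mathbf u\mapsto a\mathbf u$ is $k$-certified, then so is every map with $\|\mathbf c\|+\|\mathbf B\|\le a$.*

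*(P2) If $\mathcal E(F)\subseteq\mathcal T$ and $\mathbf B\succeq0$, then $\mathbf h_i^T\mathbf c+\|\mathbf B\mathbf h_i\|\le1$ for all $i$, and $\mathrm{tr}\,\mathbf B\le d$.*

*(P3) Every simplex containing an ellipsoid $\mathcal E$ has volume at least $\kappa_N\mathrm{vol}(\mathcal E)$.*

Here (P1) holds because every contraction is a convex combination of orthogonal matrices. The trace bound in (P2) follows by summing the $N$ facet inequalities. It gives $\det\mathbf B\le1$, which is (P3) after an affine map.

## 3. EFFICIENT ENDMEMBER IDENTIFICATION

Fix an order $k\ge1$ and an accuracy $\varepsilon\in(0,1/4]$. Put $Z=N/\varepsilon$ and $\delta=Z^{-36}$. The algorithm works in any affine coordinates on $\mathsf{aff}(\mathcal X)$, and reports failure if a step is undefined.

1. Among the $k$-certified maps with $\mathbf B\succeq0$, find $\hat F(\mathbf u)=\hat{\mathbf c}+\hat{\mathbf B}\mathbf u$ that maximizes $\det\mathbf B$ within a factor $1-\delta$.
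2. Let $\mathcal P$ be the set of $\mathbf x$ for which $\mathbf u\mapsto\frac dN\hat F(\mathbf u)+\frac1N\mathbf x$ is $k$-certified.
3. For each of $\lceil N\log(8Z)\rceil$ independent standard Gaussian vectors $\mathbf g$, maximize $\mathbf g^T\hat{\mathbf B}^{-1}\mathbf x$ over $\mathcal P$ within additive error $\delta$. Keep a maximal subset of the solutions in which all pairs satisfy $\|\hat{\mathbf B}^{-1}(\mathbf x-\mathbf x')\|>1$.
4. Dilate the simplex of these points about $\hat{\mathbf c}$ by the least factor, at least $1$, for which it contains $\mathcal X$. Return the result $\hat{\mathcal T}$.

Step 3 is a random-direction vertex search as in [18], applied to $\mathcal P$ instead of the data.

For the cost, represent each $\lambda_n$ by a positive semidefinite Gram matrix in the monomials of degrees $k$ and $k-1$. On the sphere these form a basis of the polynomials of degree at most $k$. Then (2) is a linear system, and its first equation bounds the Gram matrices. The constants $\lambda_n=1/|\mathcal X|$ have positive definite Gram matrices. Adding a small positive multiple of $(\mathbf x_n-\bar{\mathbf x})^T\mathbf u$, where $\bar{\mathbf x}$ is the data mean, gives a strictly feasible point for Step 1. Mixing the constants with the solution of Step 1 gives one for Step 3. The ellipsoid method [19] therefore runs in time polynomial in $M$, $|\mathcal X|$, $N^k$, $1/\varepsilon$ and the bit length of the input.

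We say that the algorithm **succeeds** if $\hat{\mathcal T}\supseteq\mathcal X$ and its vertices $\hat{\mathbf a}_i$, suitably ordered, satisfy

$$\|\mathbf A^\dagger\hat{\mathbf a}_i-\mathbf e_i\|_1\le\varepsilon\quad\forall i,\qquad\mathrm{vol}(\hat{\mathcal T})\le(1+\varepsilon)\,\kappa_N\mathrm{vol}(\mathcal E(\hat F)).\tag{3}$$

The first inequality gives $\|\hat{\mathbf a}_i-\mathbf a_i\|\le\varepsilon\max_j\|\mathbf a_j\|$, whatever the conditioning of $\mathbf A$. The second can be checked from the output. By (P3), it certifies that $\hat{\mathcal T}$ solves Craig's problem within a factor $1+\varepsilon$.

**Theorem 1** *Let $\rho\in(1/\sqrt N,1]$ and $\Delta=\min\{1,N\rho^2-1\}$. Under (A1) to (A3):*

(S1): *If all abundance vectors lie in $\mathcal R(\rho)$ and the algorithm succeeds, then $k>1/(72(N\rho^2-1))$, regardless of the number of pixels.*

(S2): *Assume (A4), $N\ge C/\Delta^2$, $k\ge C/\Delta$ and*

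$$L\ge\eta^{-1}\big(e^{1/\Delta}N/\varepsilon\big)^{C/\Delta}.$$

*Then the algorithm succeeds with probability at least $1-\varepsilon$, against every adversary.*

The next theorem includes a lower bound that does not depend on our relaxation. A *statistical query* [20] of tolerance $\tau$ submits a measurable function $\phi$ with values in $[-1,1]$, and receives an arbitrary number within $\tau$ of $\mathbb E\,\phi(\mathbf x)$.

**Theorem 2** *Under (A1) to (A3):*

(S3): *Assume (A5), $N\ge12p/\sigma$, $k\ge8l$, $\nu\le Z^{-40}$ and $L\ge Z^{C/\sigma^2}$. Then, against every adversary, the following holds with probability at least $1-\varepsilon$. The algorithm succeeds, and if $\nu=0$ and $\varepsilon\le1/(20N)$, then $N$ further linear programs recover $\mathcal T_a$ exactly.*

(S4): *Let $q\ge4$ be even, let $\Delta=1/(16q)$, and let $N$ be sufficiently large in terms of $q$. There is a permutation-invariant law $\mu$ on the $(\sqrt\Delta/3)$-rich vectors with $\|\mathbf s\|^2=(1+\Delta)/N$ that has the following property. Consider any algorithm making at most $N^{1/(128\Delta)}$ statistical queries of tolerance $N^{-1/(128\Delta)}$ to $\mathbf x=\mathbf A\mathbf s$, $\mathbf s\sim\mu$. For some invertible $\mathbf A$ and some valid answers, its output $\hat{\mathbf a}$ satisfies $\min_i\|\mathbf A^{-1}\hat{\mathbf a}-\mathbf e_i\|_1\le1/2$ with probability less than $1/2$.*

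By (S3), the instances in (S4) can be solved exactly from $N^{O(1/\Delta)}$ samples, with programs of size $N^{O(1/\Delta)}$. The two exponents therefore agree up to a constant factor.

*Proof of Theorems 1 and 2:* The lemmas below are proved in Section 4. We first bound what a low order can certify.

**Lemma 1** *If all abundance vectors lie in $\mathcal R(\rho)$, every $k$-certified map satisfies*

$$\kappa_N\mathrm{vol}(\mathcal E(F))\le\big(18k(N\rho^2-1)\big)^{d/2}\,\mathrm{vol}(\mathcal T_a).$$

Under (3), the matrix $\mathbf A^\dagger[\hat{\mathbf a}_1,\dots,\hat{\mathbf a}_N]$ has the eigenvalue $1$, and all its eigenvalues are within $1/4$ of $1$. Hence $\mathrm{vol}(\hat{\mathcal T})\ge(3/4)^d\,\mathrm{vol}(\mathcal T_a)$. If $72k(N\rho^2-1)\le1$, Lemma 1 and (3) give $(3/4)^d\le\frac54\,2^{-d}$, which is false. This proves (S1).

For the positive results, it suffices to certify $N+1$ particular maps.

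**Lemma 2** *(Rounding) Let $N\ge100$. Suppose that, in regular coordinates, the maps*

$$(1-\delta)\mathbf u\qquad\text{and}\qquad(1-\delta)\Big(\frac dN\mathbf u+\frac1N\mathbf t_i\Big),\quad i=1,\dots,N,\tag{4}$$

*are $k$-certified. Then the algorithm succeeds with probability at least $1-\varepsilon/2$.*

We construct the certificates first on idealized abundances. A *pattern* $\omega$ consists of an index set $I$ with $|I|\le p$ and values $w_j\in\{0,3\}$ for $j\in I$. Given signs $\boldsymbol\xi\in\{\pm1\}^N$, the *template* $\mathbf w(\omega,\boldsymbol\xi)$ takes these values on $I$, and has $w_j=1-\xi_j/\sqrt l$ for $j\notin I$. The symbols $\mathbb E_{\boldsymbol\xi}$ and $\mathbb E_{\boldsymbol\Pi}$ denote uniform averages.

**Lemma 3** *(Identity of Bounded Degree) Let $N\ge64$ and $\mathbf b\in\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_N\}$. There are polynomials $Q_\omega\in\Sigma_{7l}$ and $\Lambda(\cdot,\boldsymbol\xi)\in\Sigma_l$, of degrees at most $14l$ and $2l$, such that*

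$$\sum_\omega Q_\omega(\mathbf y)\,\mathbb E_{\boldsymbol\xi}\big[\Lambda(\mathbf y,\boldsymbol\xi)\,\mathbf w(\omega,\boldsymbol\xi)\big]=\mathbf 1-\mathbf y+\mathbf b\tag{5}$$

*for all unit $\mathbf y\in\mathbb R^N$. Moreover, $\sum_\omega|Q_\omega|_1\le N^{4l}$ and $|\Lambda(\cdot,\boldsymbol\xi)|_1\le N^{2l}$.*

The next two lemmas transfer (5) to the actual pixels.

**Lemma 4** *Let $\mathbf r$ be $\sigma$-rich and $N\ge12p/\sigma$. For each pattern $\omega$ there are weights $W(\boldsymbol\xi,\boldsymbol\Pi)\ge0$ such that*

$$\mathbb E_{\boldsymbol\Pi}[W(\boldsymbol\xi,\boldsymbol\Pi)\,\boldsymbol\Pi\mathbf r]=\mathbf w(\omega,\boldsymbol\xi)\quad\forall\boldsymbol\xi,\qquad\mathbb E_{\boldsymbol\xi}W(\boldsymbol\xi,\boldsymbol\Pi)\le3N^{p+1}\quad\forall\boldsymbol\Pi.$$

**Lemma 5** *Under the assumptions of (S3), the maps (4) are $8l$-certified with probability at least $1-\varepsilon/4$, using only the $L$ pixels of (A5).*

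**Lemma 6** *Under the assumptions of (S3), let $\nu=0$ and $\varepsilon\le1/(20N)$. Outside an event of probability $\varepsilon/4$, $N$ linear programs convert any estimates satisfying (3) into the exact facet hyperplanes of $\mathcal T_a$.*

Added pixels cannot destroy a certificate, so Lemmas 2, 5 and 6 prove (S3). The last lemma reduces (A4) to (A5).

**Lemma 7** *Let $\Delta$ be as in Theorem 1, $\sigma=\sqrt\Delta/20$, $N\ge240p/\Delta$ and $0<\nu\le1$. Let $\mathcal G$ be the set of points of $\mathcal R(\rho)$ within $\ell_1$ distance $\nu$ of a $\sigma$-rich vector. Then*

$$\mathrm{vol}(\mathcal G)/\mathrm{vol}(\mathcal R(\rho))\ge\tfrac12\,\nu^p(eN)^{-2p}e^{-36p/\Delta}.$$

Take $\nu=Z^{-40}$. The density in (A4) is a mixture in which the uniform law on $\mathcal G$ has weight $\eta'=\eta\,\mathrm{vol}(\mathcal G)/\mathrm{vol}(\mathcal R(\rho))$. Since $\mathcal G$ is permutation invariant, a draw from this component can be generated as $\boldsymbol\Pi_n\mathbf s_n'$, where $\mathbf s_n'$ is uniform on $\mathcal G$ and $\boldsymbol\Pi_n$ is independent and uniform. Conditionally on the component labels and the $\mathbf s_n'$, these draws satisfy (A5).

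Let $L_0$ be the sample size required by Lemma 5. Since $p=O(1/\Delta)$, the bound in (S2) gives $\eta'L\ge2L_0$. By Chernoff's inequality, there are at least $L_0$ such draws except with probability $e^{-L_0/4}\le\varepsilon/4$. Lemmas 5 and 2 now prove (S2). Statement (S4) is proved in Appendix 4.8. ∎

*Remark:* The result does not rest on the abundance hull containing a large set $\mathcal R(\gamma)$, which is the quantity used in [3], [5]. In the coordinates $N\mathbf s-\mathbf 1$, the hull of $L$ points of $\mathcal R(\rho)$ has Gaussian width at most $\sqrt{2N(N\rho^2-1)\log L}$. The set $\mathcal R(\gamma)$ contains the zero-sum section of $[-a,a]^N$, where $a^2=\min\{1,N\gamma^2-1\}$, and this section has width of order $aN$. So for $N\rho^2=O(1)$ and polynomial $L$, containment forces $N\gamma^2-1=O((\log N)/N)$. This is within a logarithmic factor of the identifiability threshold $1/(N-1)$.

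## 4. APPENDIX

### 4.1. Proof of Lemma 1:

Use regular coordinates, with $\mathbf B\succeq0$. Then $\|\mathbf x_n\|^2\le d(N\rho^2-1)$. Let $\mathbf u$ be uniform on the sphere. Hypercontractivity [21] states that $\|g\|_{L^b}\le(b-1)^{k/2}\|g\|_{L^2}$ for $b\ge2$ and polynomials $g$ of degree at most $k$. For a unit vector $\mathbf v$, we also have $\mathbb E(\mathbf v^T\mathbf u)^{2k}\le(2k/d)^k$. Hölder's inequality with $b=4k/(2k-1)$ gives

$$\mathbb E[g^2\,\mathbf v^T\mathbf u]\le\Big(\frac{2k+1}{2k-1}\Big)^k\sqrt{2k/d}\;\mathbb E g^2\le3\sqrt{2k/d}\;\mathbb Eg^2.$$

Apply this to every square in every $\lambda_n$, and use $\sum_n\lambda_n=1$. We obtain

$$(\det\mathbf B)^{1/d}\le\frac{\mathrm{tr}\,\mathbf B}d=\mathbb E[\mathbf u^TF(\mathbf u)]=\sum_n\mathbb E[\lambda_n\,\mathbf x_n^T\mathbf u]\le\sqrt{18k(N\rho^2-1)}.\qquad∎$$

### 4.2. Proof of Lemma 2:

Use regular coordinates, with $\hat{\mathbf B}\succeq0$. The required orthogonal change of $\mathbf u$ affects neither $\mathcal P$ nor the distribution of the directions in Step 3.

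*(The ellipsoid)* By (4), $\det\hat{\mathbf B}\ge(1-\delta)^N$. By (P2), its eigenvalues satisfy $\sum_j(b_j-1-\log b_j)\le2N\delta$. Since $b-1-\log b\ge\frac14\min\{1,(b-1)^2\}$, we have

$$\|\hat{\mathbf B}-\mathbf I\|\le\delta_1\triangleq\sqrt{8N\delta}.$$

Now (P2) gives $\hat{\mathbf c}\in\delta_1\mathcal T$. Hence $\|\hat{\mathbf c}\|\le d\delta_1$ and $\mathbf h_i^T\hat{\mathbf c}+\|\hat{\mathbf B}\mathbf h_i\|\ge1-N\delta_1$.

*(The set $\mathcal P$)* Put $\delta_2=2N^2\delta_1\le Z^{-15}$. We claim that

$$(1-\delta_2)\mathcal T\subseteq\mathcal P\subseteq(1+\delta_2)\mathcal T.\tag{6}$$

For $\mathbf x\in\mathcal P$, (P2) gives $\frac dN(1-N\delta_1)+\frac1N\mathbf h_i^T\mathbf x\le1$, which proves the right inclusion. For the left one, put $\theta=(1-\delta_2)/(1-\delta)$ and write

$$\frac dN\hat F(\mathbf u)+\frac{1-\delta_2}N\mathbf t_i=\theta(1-\delta)\Big(\frac dN\mathbf u+\frac1N\mathbf t_i\Big)+\frac dN\Big(\hat{\mathbf c}+\big(\hat{\mathbf B}-(1-\delta_2)\mathbf I\big)\mathbf u\Big).$$

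In the last summand, the norms of the constant and linear parts add up to at most

$$\frac dN(N\delta_1+\delta_2)\le\delta_2-N\delta_1\le\delta_2-\delta=(1-\theta)(1-\delta).$$

By (P1), this summand is $1-\theta$ times a certified map. Thus $(1-\delta_2)\mathbf t_i\in\mathcal P$, and (6) follows by convexity.

*(The vertices)* Step 3 uses at most $Z^2$ directions. Each vertex maximizes $\mathbf g^T\mathbf t_i$ with probability $1/N$, and $\mathbf g^T(\mathbf t_i-\mathbf t_j)$ has variance $2Nd$ for $i\ne j$. By union bounds, each of the following statements fails with probability at most $\varepsilon/8$:

- Every vertex is the maximizer for some direction.
- All differences $|\mathbf g^T(\mathbf t_i-\mathbf t_j)|$ with $i\ne j$ exceed $Z^{-6}$.
- All directions satisfy $\|\mathbf g\|\le Z^3$.

Assume all three. Let $\mathbf x$ be the solution for a direction $\mathbf g$ whose best vertex is $\mathbf t_i$. On $\mathcal P$, the objective differs from $\mathbf g^T\mathbf x$ by at most $4d\delta_1\|\mathbf g\|\le\delta_2\|\mathbf g\|$. By (6), the point $\mathbf x'=\mathbf x/(1+\delta_2)\in\mathcal T$ satisfies

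$$\mathbf g^T\mathbf x'\ge\mathbf g^T\mathbf t_i-2N\delta_2\|\mathbf g\|-\delta\ge\mathbf g^T\mathbf t_i-3Z^4\delta_2.$$

So $\mathbf x'$ has barycentric weight at most $3Z^{10}\delta_2$ on the other vertices. Hence $\|\mathbf x-\mathbf t_i\|\le7Z^{11}\delta_2\le\zeta\triangleq Z^{-3}$, and Step 3 keeps exactly one point near each vertex.

On unit vectors, the support function of the resulting simplex differs from that of $\mathcal T$ by at most $\zeta$, and the latter is at least $1$. As $\|\hat{\mathbf c}\|\le\zeta$, the dilation factor is at most $(1+\zeta)/(1-2\zeta)\le1+4\zeta$. The final vertices are therefore within $5N\zeta\le\varepsilon$ of the $\mathbf t_i$. This gives the first part of (3), because $\|\mathbf U\mathbf x\|_1/\sqrt{Nd}\le\|\mathbf x\|$. Finally,

$$\frac{\mathrm{vol}(\hat{\mathcal T})}{\kappa_N\mathrm{vol}(\mathcal E(\hat F))}\le\frac{(1+4\zeta)^d(1+\zeta)^d}{(1-\delta)^N}\le1+\varepsilon.\qquad∎$$

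### 4.3. Proof of Lemma 3:

We construct a random template with mean $\mathbf 1-\mathbf y+\mathbf b$ whose probabilities are sums of squares in $\mathbf y$. The signs reproduce the small coordinates of $\mathbf y$, and the pattern corrects the remaining bias exactly.

*(The signs)* For a multi-index $\alpha$, let $\varphi_\alpha(\mathbf y)=\sqrt{|\alpha|!/\alpha!}\;\mathbf y^\alpha$. On the sphere, $\sum_{|\alpha|=m}\varphi_\alpha^2=1$ for every $m$. Let $\alpha^\circ$ be obtained from $\alpha$ by replacing each entry equal to $1$ by $0$. Define

$$\Lambda(\mathbf y,\boldsymbol\xi)=\frac12\sum_\gamma\Bigg(\sum_{\substack{|\alpha|\in\{l-1,l\}\\ \alpha^\circ=\gamma}}\varphi_\alpha(\mathbf y)\prod_{j:\alpha_j=1}\xi_j\Bigg)^2.$$

Then $\Lambda\in\Sigma_l$ and $|\Lambda|_1\le\frac12(N^{l-1}+N^l)^2\le N^{2l}$. Within each square the products of signs are distinct, and hence orthonormal. Thus $\mathbb E_{\boldsymbol\xi}\Lambda=1$.

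The only terms contributing to $\mathbb E_{\boldsymbol\xi}[\Lambda\xi_j]$ pair $\alpha$ with $\alpha+\mathbf e_j$, where $|\alpha|=l-1$ and $\alpha_j=0$. For these, $\varphi_{\alpha+\mathbf e_j}=\sqrt l\,y_j\varphi_\alpha$. Therefore

$$\mathbb E_{\boldsymbol\xi}[\Lambda\xi_j]=\sqrt l\;y_j(1-y_j^2)^{l-1}.\tag{7}$$

Draw $\boldsymbol\xi$ with probabilities $2^{-N}\Lambda(\mathbf y,\boldsymbol\xi)$.

*(The pattern)* Independently of $\boldsymbol\xi$ and of each other, draw $2l$ primary indices and $l-2$ secondary indices, each equal to $j$ with probability $y_j^2$. Let $I$ consist of the primary indices and the support of $\mathbf b$, so that $|I|\le p$. If $b_j=0$ and $j$ occurs exactly once among the primary indices, put

$$\beta_j=\frac1{2l}\,\#\{a\in\{0,\dots,l-2\}:\ j\text{ is not among the first }a\text{ secondary indices}\}.$$

For every other $j\in I$, put $\beta_j=0$. Since $0\le\beta_j\le1/2$, the polynomial $\psi_j(t)=t+\beta_jt(1-t^2)$ is increasing on $[-1,1]$ and maps this interval onto itself. Independently for $j\in I$, set $w_j=3$ with probability $(1+b_j-\psi_j(y_j))/3$, and $w_j=0$ otherwise. Let $Q_\omega(\mathbf y)$ be the probability of obtaining the pattern $\omega$.

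*(The mean)* If $b_j=1$, the mean of $w_j$ is $2-y_j$, as required. Otherwise put $t=y_j$ and $z=1-t^2$. There are three cases.

- With probability $z^{2l}$, the index $j$ is not primary. By (7), the conditional mean is $1-tz^{l-1}$.
- With probability $2lt^2z^{2l-1}$, it is primary exactly once. The conditional mean is $1-t-\frac{tz}{2l}\sum_{a=0}^{l-2}z^a$.
- In the remaining case, the conditional mean is $1-t$.

Since $t^2=1-z$, the overall mean is

$$1-t+tz^{2l}\Big(1-z^{l-1}-t^2\sum_{a=0}^{l-2}z^a\Big)=1-t.$$

This proves (5).

*(The degree)* Each index draw contributes a factor $y_j^2\in\Sigma_1$. Each choice of $w_j$ contributes a polynomial in $y_j$ of degree at most $3$ that is nonnegative on $[-1,1]$. By Lukács' theorem [22], such a polynomial equals $(1+y_j)g_1+(1-y_j)g_2$ with $g_1,g_2\in\Sigma_1$. It lies in $\Sigma_2$, because $1\pm y_j=\frac12\|\mathbf y\pm\mathbf e_j\|^2$. As $(3l-2)+2p=7l$, we get $Q_\omega\in\Sigma_{7l}$. Its degree is at most $2(3l-2)+3p\le14l$.

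Each of the at most $p$ cubic factors has $|\cdot|_1\le2$, and the experiment has at most $N^{3l}2^p$ outcomes. Thus $\sum_\omega|Q_\omega|_1\le N^{3l}4^p\le N^{4l}$. ∎

### 4.4. Proof of Lemma 4:

We first show that each template is a nonnegative combination of permutations of $\mathbf r$. Delete the coordinates where the pattern is $0$, and delete equally many zeros from $\mathbf r$. This leaves vectors $\mathbf w',\mathbf r'\in\mathbb R^m$ with $m\ge N-p\ge11N/12$.

Let $J$ be the set where the pattern equals $3$. Write $\mathbf w'=\frac14\mathbf w^{(1)}+\frac34\mathbf w^{(2)}$, where

- $\mathbf w^{(1)}$ equals $1$ on $J$ and $1-4\xi_j/\sqrt l$ elsewhere;
- $\mathbf w^{(2)}$ equals $11/3$ on $J$ and $1$ elsewhere.

Let $\Phi(j)$ be the sum of the $j$ largest entries of $\mathbf r'$. This function is concave, with $\Phi(0)=0$ and $\Phi(m)=1$. By Rado's theorem [23], a vector with sum $1$ is a convex combination of permutations of $\mathbf r'$ if, for every $j$, its $j$ largest entries sum to at most $\Phi(j)$. We check this for $\mathbf w^{(1)}$ and $\mathbf w^{(2)}$ after normalization.

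For $\mathbf w^{(2)}$, these sums are piecewise linear with a single breakpoint at $|J|\le p$. The value there is at most $11|J|/(3m)\le4|J|/N\le\Phi(|J|)$, where the last step uses $\Phi(p)\ge4p/N$ and concavity.

For $\mathbf w^{(1)}$, the bound $1/\sqrt l\le\sigma/36$ shows that the normalized entries differ from $1/m$ by at most $\sigma/(4m)$. The $j$ largest thus sum to at most

$$\frac jm+\frac\sigma4\cdot\frac{\min\{j,m-j\}}m.\tag{8}$$

The concave function $\Phi(j)-j/m$ vanishes at $0$ and $m$. At $j=\#\{i:r_i>1/N\}$ it is at least $\sigma/2-p/N\ge\sigma/4$. So $\Phi$ dominates (8).

Hence there are weights $W\ge0$ satisfying the first identity of the lemma. Summing its coordinates gives $\mathbb E_{\boldsymbol\Pi}W\le3N$.

Let $\mathcal H$ be the group of permutations that fix $I$ pointwise. Replace $W(\boldsymbol\xi,\boldsymbol\Pi)$ by the average of $W(\mathbf G\boldsymbol\xi,\mathbf G\boldsymbol\Pi)$ over $\mathbf G\in\mathcal H$. This preserves the identity, since $\mathbf w(\omega,\mathbf G\boldsymbol\xi)=\mathbf G\mathbf w(\omega,\boldsymbol\xi)$. Now $\mathbb E_{\boldsymbol\xi}W$ is nonnegative, has mean at most $3N$, and is constant on each of the at most $N^p$ cosets of $\mathcal H$. It is therefore at most $3N^{p+1}$. ∎

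### 4.5. Proof of Lemma 5:

Let $k=8l$ and $\delta_0=\delta/(3N)$. For a function $g$ on the unit sphere of $\mathbb R^N$, write $\|g\|_*\le a$ if both $a+g$ and $a-g$ lie in $\Sigma_k$. If $|\alpha|,|\alpha'|\le k$, then

$$1\pm\mathbf y^\alpha\mathbf y^{\alpha'}=\tfrac12(\mathbf y^\alpha\pm\mathbf y^{\alpha'})^2+\tfrac12(1-\mathbf y^{2\alpha})+\tfrac12(1-\mathbf y^{2\alpha'}).$$

Expanding $1=\|\mathbf y\|^{2|\alpha|}$ shows that $1-\mathbf y^{2\alpha}\in\Sigma_k$. Hence $\|g\|_*\le|g|_1$ whenever $\deg g\le2k$.

*(Sampling)* Fix $\mathbf b$, and let $W_{n,\omega}$ be the weights of Lemma 4 for $\mathbf r_n$ and $\omega$. Put

$$\lambda_n(\mathbf y)=\frac1L\sum_\omega Q_\omega(\mathbf y)\,\mathbb E_{\boldsymbol\xi}\big[\Lambda(\mathbf y,\boldsymbol\xi)W_{n,\omega}(\boldsymbol\xi,\boldsymbol\Pi_n)\big]\in\Sigma_k.$$

Lemmas 3 and 4 give $|\lambda_n|_1\le N^{9l}/L$. They also give, on the sphere,

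$$\sum_{n\le L}\lambda_n(\mathbf y)\,\boldsymbol\Pi_n\mathbf r_n=\mathbf 1-\mathbf y+\mathbf b+\mathbf D(\mathbf y),\tag{9}$$

where the polynomial vector $\mathbf D$ is the left side minus its expectation.

By independence, each coefficient of $\mathbf D$ has expected absolute value at most $N^{9l}/\sqrt L$. Over all coordinates and all $\mathbf b$, there are at most $(N+1)^{2k+2}$ coefficients. By Markov's inequality, with probability at least $1-\varepsilon/4$, every $\mathbf b$ satisfies

$$\sum_j|D_j|_1\le\frac{4(N+1)^{2k+2}N^{9l}}{\varepsilon\sqrt L}\le\frac{\delta_0}2.$$

Assume this event. Summing the coordinates of (9) gives $\|\sum_n\lambda_n\|_*\le3N$. For $\mathbf z_n=\mathbf s_n-\boldsymbol\Pi_n\mathbf r_n$, we then have

$$3N\nu\pm\sum_n\lambda_nz_{nj}=\nu\Big(3N-\sum_n\lambda_n\Big)+\sum_n\lambda_n(\nu\pm z_{nj})\in\Sigma_k.$$

Since $3N\nu\le\delta_0/2$, it follows that

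$$\sum_{n\le L}\lambda_n(\mathbf y)\,\mathbf s_n=\mathbf 1-\mathbf y+\mathbf b+\mathbf E(\mathbf y),\qquad\|E_j\|_*\le\delta_0\quad\forall j.\tag{10}$$

*(Removing the error)* The cone generated by $\mathbf s_1,\dots,\mathbf s_L$ contains all the vectors $\mathbf 1\pm\mathbf e_j/2$. Otherwise, separation gives a unit vector $\mathbf y$ with $\mathbf y^T\mathbf s_n\ge0$ for all $n$ and $\mathbf y^T\mathbf 1<1/2$. Evaluate (10) at this $\mathbf y$ with $\mathbf b=\mathbf 0$, and take the inner product with $\mathbf y$. The result is $0<\frac12-1+\sqrt N\delta_0$, which is false.

We may therefore add to (10) the identity

$$\sum_j\Big[(\delta_0-E_j)\big(\mathbf 1+\tfrac12\mathbf e_j\big)+(\delta_0+E_j)\big(\mathbf 1-\tfrac12\mathbf e_j\big)\Big]=2N\delta_0\mathbf 1-\mathbf E.$$

This expresses $\mathbf 1-\mathbf y+\mathbf b+2N^2\delta_0\mathbf o$ exactly as a combination of the $\mathbf s_n$ with coefficients in $\Sigma_k$.

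For unit $\mathbf u\in\mathbb R^d$, substitute the unit vector $\mathbf y=\mathbf o-\sqrt{d/N}\,\mathbf U\mathbf u$. Then $\mathbf 1-\mathbf y=d\,(\mathbf o+\mathbf U\mathbf u/\sqrt{Nd})$. Divide the combination by its coordinate sum, which is a constant. In regular coordinates, this certifies the maps

$$\frac{d\,\mathbf u}{d+2N^2\delta_0}\qquad\text{and}\qquad\frac{d\,\mathbf u+\mathbf t_i}{N+2N^2\delta_0}.$$

These are the maps (4) with $1-\delta$ replaced by factors that are at least $1-3N\delta_0=1-\delta$. Mixing them with the constant map $\mathbf 0$ completes the proof. ∎

### 4.6. Proof of Lemma 6:

For $i\ne j$, consider the two patterns with $I=\{i,j\}$ and $w_i=0$. Their templates have means $\mathbf 1-\mathbf e_i-\mathbf e_j$ and $\mathbf 1-\mathbf e_i+2\mathbf e_j$ under uniform signs. By Lemma 4, these are the expectations of the averages

$$\frac1L\sum_{n\le L}\mathbb E_{\boldsymbol\xi}[W_{n,\omega}(\boldsymbol\xi,\boldsymbol\Pi_n)]\;\mathbf s_n.$$

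The $i$th coordinate is nonnegative with expectation zero, so only pixels with zero $i$th abundance get positive weight. Each average has expected $\ell_1$ error at most $3N^{p+2}/\sqrt L$. Thus, with probability at least $1-\varepsilon/4$, all these errors are at most $1/2$.

Fix $i$ and work in the subspace $\{s_i=0\}$. The convex hull of the expectations contains the $\ell_1$ ball of radius $1$ about $\mathbf 1-\mathbf e_i$. Comparing support functions shows that the hull of the averages contains the concentric ball of radius $1/2$. Consequently, the abundance hull contains

$$\mathcal F_i=\{\mathbf s:\ \mathbf 1^T\mathbf s=1,\ s_i=0,\ \|\mathbf s-\mathbf q_i\|_1\le1/(2d)\},\qquad\mathbf q_i=(\mathbf 1-\mathbf e_i)/d.$$

Let $\hat{\mathbf o}$ be the mean of all the estimated endmembers, and $\hat{\mathbf q}_i$ the mean of all but the $i$th. Solve the linear program

$$\max\{t:\ \hat{\mathbf o}+t(\hat{\mathbf q}_i-\hat{\mathbf o})\in\mathsf{conv}(\mathcal X)\}.$$

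In abundance coordinates, $\hat{\mathbf o}$ and $\hat{\mathbf q}_i$ are within $\ell_1$ distance $\varepsilon$ of $\mathbf o$ and $\mathbf q_i$. The line therefore crosses $\{s_i=0\}$ at a parameter with $|t-1|\le2N\varepsilon$. The crossing point is within $\varepsilon+2N\varepsilon(2/N+2\varepsilon)\le6\varepsilon<1/(2d)$ of $\mathbf q_i$, so it lies in the relative interior of $\mathcal F_i$.

Beyond this point the line leaves $\mathcal T_e$, so the point is optimal. The only supporting hyperplane of the data hull there is the $i$th facet hyperplane of $\mathcal T_a$, and a dual optimal solution gives it. ∎

### 4.7. Proof of Lemma 7:

In the coordinates $\mathbf v=N\mathbf s-\mathbf 1$, the set $\mathcal R(\rho)$ is given by $\mathbf 1^T\mathbf v=0$, $\mathbf v\ge-\mathbf 1$ and $\|\mathbf v\|^2\le R^2$, where $R^2=N(N\rho^2-1)\ge\Delta N$.

Let $\mathbf a$ be the first $2p$ coordinates of $\mathbf v$, and let $m=N-2p$. Write the other coordinates as $\mathbf z-(\mathbf 1^T\mathbf a/m)\mathbf 1$. Given $\mathbf a$, the vector $\mathbf z$ ranges over

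$$\mathcal C(\mathbf a)=\Big\{\mathbf z:\ \mathbf 1^T\mathbf z=0,\ \ z_j\ge-1+\frac{\mathbf 1^T\mathbf a}m,\ \ \|\mathbf z\|^2\le R^2-\|\mathbf a\|^2-\frac{(\mathbf 1^T\mathbf a)^2}m\Big\}.$$

We measure volumes using $\mathbf a$ and the first $m-1$ coordinates of $\mathbf z$. We always have $\mathbf a\in[-1,N-1]^{2p}$ and $\mathcal C(\mathbf a)\subseteq(1+2p/m)\,\mathcal C(\mathbf 0)$. So the total volume is at most $(eN)^{2p}\,\mathrm{vol}(\mathcal C(\mathbf 0))$.

Now let $\mathbf a$ lie in the box $[-1,-1+\nu]^p\times[3,4]^p$, whose volume is $\nu^p$. Then $0\le\mathbf 1^T\mathbf a\le4p$ and $\|\mathbf a\|^2+(\mathbf 1^T\mathbf a)^2/m\le18p$. Hence

$$\mathcal C(\mathbf a)\supseteq\Big(1-\frac{18p}{\Delta N}\Big)\mathcal C(\mathbf 0),\qquad\mathrm{vol}(\mathcal C(\mathbf a))\ge e^{-36p/\Delta}\,\mathrm{vol}(\mathcal C(\mathbf 0)).$$

In particular, $\mathcal C(\mathbf a)$ contains the zero-sum section of $[-\sqrt\Delta/2,\sqrt\Delta/2]^m$. This section has volume at least $\Delta^{(m-1)/2}/m$, because a sum of independent symmetric uniform variables has a symmetric unimodal density.

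For $t=\sqrt\Delta(m-1)/11$, the zero-sum vectors with $\|\mathbf z\|_1\le t$ have volume at most $(2t)^{m-1}/(m-1)!\le(\sqrt\Delta/2)^{m-1}$. So on at least half of $\mathcal C(\mathbf a)$,

$$\|\mathbf s-\mathbf o\|_1=\|\mathbf v\|_1/N\ge(t-4p)/N\ge\sqrt\Delta/20=\sigma.$$

For such an $\mathbf s$, move the mass of the first $p$ coordinates to coordinate $p+1$. This changes $\mathbf s$ by at most $2p\nu/N\le\nu$ in $\ell_1$ norm and does not decrease $\|\mathbf s-\mathbf o\|_1$. The result is $\sigma$-rich, so $\mathbf s\in\mathcal G$. Integrating over the box proves the lemma. ∎

### 4.8. Proof of (S4):

Implicit constants here may depend on $q$. Let $p$ correspond to $\sigma=\sqrt\Delta/3$. We use the coordinates $\mathbf v=N\mathbf s-\mathbf 1$. Let $\boldsymbol\zeta$ be uniform on the sphere $\mathcal S=\{\mathbf v:\mathbf 1^T\mathbf v=0,\ \|\mathbf v\|^2=\Delta N\}$, and put $m_j(\mathbf v)=N^{-1}\sum_iv_i^j$.

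*(Moment matching)* The $q$-point Gauss quadrature for $\mathcal N(0,\Delta)$ has distinct nodes $z_a$ and positive weights $w_a$. It is exact up to degree $2q-1$, and $|z_a|\le2\sqrt{q\Delta}=1/2$ [22]. Its second and fourth moments give $\sum_aw_a|z_a|\ge\sqrt{\Delta/3}$, by Hölder's inequality.

Choose integers $N_a$ with sum $N-2p$ and $N_a/N\to w_a$. Consider vectors $\mathbf v$ with $p$ entries equal to $-1$, $p$ entries equal to $3$, and $N_a$ entries equal to a variable $z_a'$ for each $a$. As $N\to\infty$, the map $\mathbf z'\mapsto(m_j(\mathbf v))_{j=1}^q$ converges locally in $C^1$ to $\mathbf z'\mapsto(\sum_aw_a(z_a')^j)_{j=1}^q$. The Jacobian of the limit at the nodes is a nonsingular scaled Vandermonde matrix.

The inverse function theorem therefore gives a fixed neighborhood of the Gaussian moment vector with the following property for all large $N$. Each of its points is attained by a continuous choice of $\mathbf z'$ with $|z_a'-z_a|\le\sqrt\Delta/10$.

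We can generate $\boldsymbol\zeta$ by centering and scaling $N$ independent Gaussians. Then $(m_j(\boldsymbol\zeta))_{j\le q}$ is a continuous function of their first $q$ empirical moments. By Markov's inequality of order $2q$, it lies in the above neighborhood with probability $1-O(N^{-q})$. On this event, replace $\boldsymbol\zeta$ by a uniformly random permutation of the vector $\mathbf v$ with the same $m_1,\dots,m_q$. Otherwise keep $\boldsymbol\zeta$. Call the resulting law $\mu'$, and let $\mu$ be its conditioning on the event.

Both laws are permutation invariant and supported on $\mathcal S$, and their total variation distance is $O(N^{-q})$. Under $\mu$, the vector $\mathbf s$ lies in $\mathcal T_e$, has $p$ zeros, and has $p$ entries equal to $4/N$. Also,

$$\|\mathbf s-\mathbf o\|_1\ge\sqrt{\Delta/3}-\sqrt\Delta/10-o(1)\ge\sigma,$$

so $\mathbf s$ is $\sigma$-rich. Every symmetric polynomial of degree at most $q$ is a polynomial in $m_1,\dots,m_q$. By symmetrization, $\mu'$ and $\boldsymbol\zeta$ thus have the same moments up to degree $q$.

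*(Queries)* Let $\mathbf A$ be Haar distributed among the orthogonal matrices that fix $\mathbf 1$. Then $\mathbf x=\mathbf o+\mathbf A\mathbf v/N$, so a query is a function $\phi:\mathcal S\to[-1,1]$ of $\mathbf A\mathbf v$. Let $\phi=\sum_j\phi_j$ be its spherical harmonic expansion. Put $t=\mathbf v^T\mathbf v'/(\Delta N)$, where $\mathbf v,\mathbf v'$ are independent with law $\mu'$. Schur orthogonality and the addition formula [24] give

$$\mathbb E_{\mathbf A}\big(\mathbb E_{\mu'}\phi(\mathbf A\mathbf v)-\mathbb E\phi(\boldsymbol\zeta)\big)^2=\sum_{j\ge1}\|\phi_j\|_{L^2}^2\;\mathbb EP_j(t).\tag{11}$$

Here $P_j$ is the Gegenbauer polynomial for $\mathbb R^d$, normalized by $P_j(1)=1$. The terms with $j\le q$ vanish by moment matching.

Laplace's formula [24] states that $P_j(t)=\mathbb E_Y(t+\mathrm i\sqrt{1-t^2}\,Y)^j$, where $Y$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The base has modulus at most $1$. So, for $j>q$,

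$$\mathbb E|P_j(t)|\le\mathbb E(t^2+Y^2)^{q/2}=O(N^{-q/2}),$$

where moment matching is used again for $t$. Hence (11) is $O(N^{-q/2})$.

Note that $1/(128\Delta)=q/8$. By Chebyshev's inequality, $\mathbb E\phi(\boldsymbol\zeta)$ is a valid answer to a fixed query under $\mu$, except with probability $O(N^{-q/4})$ over $\mathbf A$. Let the oracle give this answer whenever it is valid.

Fix the algorithm's random choices, and consider the run in which it always receives these answers. That run does not depend on $\mathbf A$. By a union bound over its at most $N^{q/8}$ queries, it coincides with the actual run with probability $1-o(1)$. Each $\mathbf A\mathbf e_i$ is uniform on a sphere of radius $\sqrt{1-1/N}$ in dimension $d$. A fixed output is therefore within Euclidean distance $1/2$ of some $\mathbf A\mathbf e_i$ with probability at most $Ne^{-\Omega(N)}$. The success probability averaged over $\mathbf A$ is thus $o(1)$, which proves (S4). ∎

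## 5. CONCLUSION AND FUTURE DIRECTION

In the noise-free purity model with a density bounded below, any fixed positive value of $N\rho^2-1$ makes endmember identification a polynomial-time problem for large $N$. The method also approximates Craig's simplex with a certificate, and it tolerates arbitrary additional pixels in the endmember simplex. In the permutation model without perturbation, it recovers the endmembers exactly.

The constants are large, so these are complexity results rather than a practical procedure. The lower bound (S1) concerns our relaxation only, and (S4) concerns statistical query algorithms under (A5). Neither rules out a faster algorithm under (A4) when $\Delta\to0$. That question, the range $1/(N-1)<\Delta<\sqrt{C/N}$, and the treatment of substantial noise are left open.
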